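\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\pa}{\operatorname{par}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bnu}{\bar\nu}

\title{Optimal Classification for Metric Data in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gottlieb, Kontorovich and Krauthgamer [IEEE Trans.\ Inf.\ Theory, 2014] showed that in a doubling metric, a margin bound on the classification error can be minimized to within a factor $2(1+\eps)$ in near-linear time. Sharper guarantees have been found since, but they either solve vertex cover problems exactly or measure complexity at a scale finer than the margin.

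We remove the approximation factor, the logarithmic factors and the loss of scale together. Suppose that deleting $k$ of the $n$ examples leaves margin $\gamma$, and let $D$ be the $\gamma$-packing number of the sample plus $\ln(1/\delta)$. With probability $1-\delta$, our classifier has error $k/n+O((\sqrt{kD}+D)/n)$ for all $\gamma$ at once. The hidden constant is absolute, and the rate is minimax optimal. In doubling dimension $d$, training takes expected time $2^{O(d)}n\log n\log(1/\delta)$ and evaluation takes time $2^{O(d)}\log n$. The algorithm never computes a vertex cover. It relies on the fact that, with two labels, randomly centered balls do as well in expectation as the best cover.
\end{abstract}

\section{Introduction}

When data comes with distances but no coordinates, the role of a large-margin hyperplane is played by a function with a small Lipschitz constant \cite{vLB}. Two numbers describe a labeled sample at a margin $\gamma$. The first, $k(\gamma)$, is the fewest examples whose deletion puts opposite labels at distance at least $\gamma$. It is the size of a minimum vertex cover in the graph of conflicting pairs. The second, $M(\gamma)$, is the largest number of sample points at mutual distance at least $\gamma$. Structural risk minimization (SRM) trades one against the other.

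Gottlieb, Kontorovich and Krauthgamer \cite{GKK} made SRM efficient in a space $\X$ of doubling dimension $d$. Their main theorem gives a classifier that is trained in time $2^{O(d)}n\log n+(d/\eps)^{O(d)}n$, is evaluated in time $2^{O(d)}\log n+\eps^{-O(d)}$, and has error at most
\begin{equation}\label{eq:old}
2(1+\eps)\inf_{\gamma>0}\left[\frac{k(\gamma)}n+O\left(\sqrt{\frac{D_0\log^2n+\log(1/\delta)}n}\right)\right],
\qquad D_0=\left(\frac{32\diam(\X)}{(1-32\eps)\gamma}\right)^{d}.
\end{equation}
The leading factor is the cost of approximating the vertex cover, and on noisy data it persists however large the sample is.

Later work improved parts of \eqref{eq:old}, each at a price. Sample compression with exact vertex covers has complexity term $M(\gamma)\log n$, but needs time $O(n^{4.373})$ \cite{GKN}. Majority votes in the Voronoi cells of a net need no cover \cite{KSU,HKSW} and, at a fixed scale, lose no logarithm \cite{HK}. To match $k(\gamma)$, however, they use a net at scale $\gamma/2$, which may be larger than $M(\gamma)$ by a factor $2^{\Omega(d)}$. A recent learner for partial concept classes \cite{Zou} loses neither a logarithm nor the scale, but it gives only the rate $n^{-1/2}$ and solves many vertex cover problems for every test point.

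\paragraph*{Our contribution}
We construct a classifier $h$ that satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:new}
\err(h)\le\inf_{\gamma>0}\left[\frac{k(\gamma)}n+C\,\frac{\sqrt{k(\gamma)D(\gamma)}+D(\gamma)}n\right],
\qquad D(\gamma)=M(\gamma)+\ln\frac1\delta,
\end{equation}
where $C$ is an absolute constant. It is trained in expected time $2^{O(d)}n\log n\log(1/\delta)$ and evaluated in time $2^{O(d)}\log n$. Compared with \eqref{eq:old}, (i) the training error has coefficient exactly $1$; (ii) the term $D_0\log^2n$ becomes the packing number of the sample at the margin itself; (iii) the rate improves from $n^{-1/2}$ to $n^{-1}$ as the noise vanishes; and (iv) the parameter $\eps$ disappears from the error and from both runtimes. The rate is minimax optimal. In exchange, training is randomized and its runtime has a factor $\log(1/\delta)$. Our constant $C$ is large, and we have not tried to optimize it.

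The classifier is a list of balls, built by the random pivoting procedure that Ailon, Charikar and Newman \cite{ACN} introduced for correlation clustering. The radii can be arbitrarily close to $\gamma$, so a ball can straddle the margin. The key observation (Lemma~\ref{lem:pivot}) is that with two labels this costs nothing in expectation. Veldt \cite{Veldt} earlier connected the same procedure to vertex cover, obtaining a $2$-approximation, and decision lists of balls were studied in \cite{MS}. To pass from expectation to high probability in near-linear time, we validate a few long trials and many short ones. This schedule adapts Levin's work investment strategy \cite[Section 8.2]{Gol}.

Section~\ref{sec:gen} analyzes the error of a trial, and Section~\ref{sec:impl} implements it. Section~\ref{sec:srm} proves the main result, Theorem~\ref{thm:main}, and compares it with earlier bounds. Section~\ref{sec:ex} gives two examples that separate our approach from those based on nets and on vertex covers.

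\section{Definitions and notation}

\paragraph*{Notation}
We write $a\lesssim b$ or $a=O(b)$ when $a\le Cb$ for an absolute constant $C$. Dependence on the dimension is always displayed. We put $z_+=\max\{z,0\}$, and $\|\xi\|_q=(\E|\xi|^q)^{1/q}$ for a random variable $\xi$.

\paragraph*{Metric spaces}
Let $(\X,\rho)$ be a metric space in which a distance is computed in unit time, and let $B(x,r)$ be the closed ball. A set is \emph{$r$-separated} if its pairwise distances are at least $r$. The \emph{doubling dimension} $d$ is the least number such that $2^d$ balls of half the radius suffice to cover any ball; in runtimes we take $d\ge1$. We use the standard packing property: an $r$-separated set has $2^{O(d)}$ points in any ball of radius $O(r)$.

\paragraph*{Learning}
The sample $S$ consists of $n$ independent examples from a distribution $P$ on $\X\times\{-1,1\}$, and $\err(h)=P\{(x,y):h(x)\ne y\}$. We use the same letter $p$ for an example and its location, and write $y_p$ for its label. Examples with different indices are distinct even if their locations coincide. As in \cite{GKK}, measurability is assumed throughout.

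\paragraph*{Margins}
A set $Z\subset S$ is a \emph{$\gamma$-cover} if it meets every pair $p,q\in S$ with $y_p\ne y_q$ and $\rho(p,q)<\gamma$. Let $k(\gamma)$ be the least size of a $\gamma$-cover, and let $M(\gamma)\ge1$ be the greatest size of a $\gamma$-separated subset of $S$. By Lipschitz extension, $k(\gamma)$ is the least number of examples with $y_pf(p)<1$, over all $f$ with Lipschitz constant at most $L=2/\gamma$. It is thus the quantity called $k(L)$ in \cite{GKK}.

\paragraph*{Sampling}
Let $\hat g$ be the average of $m$ draws without replacement from a finite population in $[-1,1]$ with mean $g$ and second moment $v$. Then
\begin{equation}\label{eq:bern}
\operatorname{Var}(\hat g)\le\frac vm,\qquad
\P(g-\hat g\ge t)\le\exp\left(-\frac{mt^2}{2v+4t/3}\right)\quad(t>0).
\end{equation}
The second bound is Bernstein's inequality, which holds without replacement by \cite[Theorem 4]{Hoe}.

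\section{Generalization bounds}\label{sec:gen}

A \emph{ball list} is a finite sequence of labeled balls, whose centers we call \emph{pivots}. It gives a point the label of the first ball containing it. A point in no ball is \emph{uncovered} and gets the label $+1$. The \emph{cell} of a pivot is its ball minus all earlier balls.

The radii will be read off the data. Fix an integer $K\ge1$, which should be thought of as a guess for $M(\gamma)$. A \emph{radius rule} $\psi$ takes $3K$ examples, and possibly fresh random bits, and returns a number $r\ge0$ such that
\begin{itemize}
\item[(R1)] some $K+1$ of these examples are $r$-separated, and
\item[(R2)] there are $K$ disjoint pairs of these examples, each at distance at most $r$.
\end{itemize}
For instance, one may delete a closest pair $K$ times and return the last distance. By (R1), we have $r<\gamma$ for every $\gamma$ with $M(\gamma)\le K$.

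Let $m_i=\lfloor n/(4i^{4/3})\rfloor$ for $i=1,2,\dots$. When $m=m_i\ge K$, a \emph{$(K,i)$-trial} draws a uniformly random sequence of $3m$ distinct examples from $S$. The first $m$ are \emph{builders}, the next $m$ are \emph{voters}, and the last $m$ are \emph{testers}. Put
\[
\beta=21/20,\qquad b_j=\lceil K\beta^j\rceil,\qquad t_j=b_0+\dots+b_{j-1}.
\]
\emph{Block $j$} consists of positions $t_j+1,\dots,t_{j+1}$. Let $J=J(m)$ be the largest integer with $t_J\le m$. The trial has three steps.
\begin{enumerate}
\item \emph{Build.} Start with the empty list and process blocks $j=0,\dots,J-1$. Call a point \emph{open} for block $j$ if no ball from an earlier block contains it. Skip the block if it has fewer than $6K$ open points. Otherwise its first $3K$ open points are \emph{probes} and its next $3K$ open points are \emph{candidates}. Let $r$ be the value of $\psi$ on the probes. Go through the candidates in order, and append $B(p,r)$ whenever the candidate $p$ is still uncovered.
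\item \emph{Vote.} A pivot $p$ of block $j$ has threshold $\theta_p=1/\sqrt{nb_j}$. Its ball is labeled $-y_p$ if, among the voters in its cell, those labeled $-y_p$ outnumber those labeled $y_p$ by more than $m\theta_p$. Otherwise the ball is labeled $y_p$.
\item \emph{Test.} Let $\hat e$ be the fraction of testers that the list misclassifies. The \emph{score} is
\[
\sigma=\hat e+\sqrt{2\hat e\ell/m}+2\ell/m,\qquad \ell=3K+2\ln i.
\]
\end{enumerate}
Since $K\beta^j\le b_j\le2K\beta^j$, sums of a fixed nonzero power of the $b_j$ can be bounded as geometric series. Also $t_{j+1}\le42b_j$, and therefore
\begin{equation}\label{eq:blocks}
m/42\le b_J\le3m,\qquad J\lesssim\log(2m/K).
\end{equation}

The next theorem says that scores can be trusted, and that some score is likely to be small.

\begin{thm}\label{thm:trial}
There is an absolute constant $C_0$ for which the following hold.
\begin{itemize}
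\item[(a)] The list $h$ of a $(K,i)$-trial satisfies $\err(h)\le\sigma$, except with probability at most $e^{-3K}/i^2$ over the sample and the trial.
\item[(b)] Fix any sample $S$, any $\gamma>0$, and an integer $K$ with $M(\gamma)\le K\le n/C_0$. Put
\[
\nu=k(\gamma)/n,\qquad \bnu=\nu+K/n,\qquad \eta=\sqrt{\bnu K/n}.
\]
If $\sigma_i$ is the score of a $(K,i)$-trial, then over the randomness of the trials alone,
\[
\sum_{i:\,m_i\ge K}\P(\sigma_i\le\nu+C_0\eta)\ge\frac12.
\]
\end{itemize}
\end{thm}

We need three lemmas for part (b). Fix $S,\gamma,K$ as there, and note that $\eta\le\bnu$. Set $b_*=K/\bnu$.

We first place trials of all lengths on one probability space. Arrange all of $S$ in uniformly random order, and run the build step on the first $m_1=\lfloor n/4\rfloor$ positions. This processes $J_1=J(m_1)$ blocks and gives the \emph{full list}. Let $\F$ be the $\sigma$-field generated by these positions and the random bits of $\psi$. Let $V$ be the set of the other examples, so $|V|\ge3n/4$, and let $\mu$ be the uniform measure on $V$. A trial of length $m$ is realized by taking the first $m$ positions as builders, and the $2m$ positions after $m_1$ as voters and testers. Its balls form a prefix of the full list. Given $\F$, its voters and testers are drawn from $V$ without replacement.

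Fix a $\gamma$-cover $Z$ of size $k(\gamma)$. For the analysis only, define \emph{reference labels}
\[
\tilde y_p=y_p\quad(p\notin Z),\qquad \tilde y_p=-y_p\quad(p\in Z).
\]
For a pivot $p$, let $e_p$ be the $\mu$-measure of the examples in its cell whose label is not $\tilde y_p$. Summing over the full list, put
\[
A=\sum_p\bigl(e_p+2\theta_p\one[p\in Z]\bigr).
\]

\begin{lem}\label{lem:pivot}
We have $\E\sum_pe_p\le\nu$ and $\E A\le\nu+O(\eta)$.
\end{lem}
\begin{proof}
Any two examples $p,q$ with $\rho(p,q)<\gamma$ satisfy
\begin{equation}\label{eq:pair}
\one[\tilde y_p\ne y_q]+\one[\tilde y_q\ne y_p]\le\one[p\in Z]+\one[q\in Z].
\end{equation}
If neither is in $Z$, their labels agree and both sides vanish. If exactly one is in $Z$, the left side is $\one[y_p=y_q]+\one[y_p\ne y_q]=1$. If both are in $Z$, the right side is $2$.

Fix a position $s>m_1$, with occupant $q$. For $t\le m_1$, let $p_t$ be the occupant of position $t$, and let $E_t$ be the event that $p_t$ is a pivot whose cell contains $q$. These events are disjoint.

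We claim that $E_t$ is preserved when the occupants of $s$ and $t$ are exchanged and the random bits of $\psi$ are held fixed. On $E_t$, both points lie outside all balls created before position $t$. In particular both are open for the block of $t$. The exchange therefore changes neither the earlier blocks nor the set of open positions in this block. So the block is still not skipped, $t$ is still a candidate position, and the probes, the radius and the earlier pivots are the same. Hence $q$ becomes a pivot, and by symmetry of $\rho$ its cell contains $p_t$. This proves the claim.

The exchange preserves probabilities, and $\rho(p_t,q)<\gamma$ on $E_t$ by (R1). Multiply \eqref{eq:pair} by $\one[E_t]$ and take expectations. The two terms on each side have equal means, so
\[
\P(E_t,\ \tilde y_{p_t}\ne y_q)\le\P(E_t,\ q\in Z).
\]
The right sides sum over $t$ to at most $\P(q\in Z)=\nu$. Averaging over $s$ gives the first assertion.

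The expected number of pivots of block $j$ that lie in $Z$ is at most $\min\{\nu b_j,3K\}$. Splitting the sum at $b_j=b_*$, we get
\[
\E\sum_p\theta_p\one[p\in Z]\le\sum_j\frac{\min\{\nu b_j,3K\}}{\sqrt{nb_j}}
\lesssim\bnu\sqrt{\frac{b_*}n}+\frac K{\sqrt{nb_*}}=2\eta.\qedhere
\]
\end{proof}

Next we show that the radii are large enough. For $0\le j\le J_1$, let $nu_j$ be the number of examples in positions after $t_j$ that lie in no ball from blocks $0,\dots,j-1$. The set left uncovered by these blocks has $\mu$-measure at most $\frac43u_j$.

\begin{lem}\label{lem:cover}
We have $\|u_j\|_2\lesssim K/b_j$. This holds for every $K\le m_1$, whether or not $K\ge M(\gamma)$.
\end{lem}
\begin{proof}
Let $j<J_1$, and let $\F_j$ be the history before block $j$. Condition on $\F_j$ and on the set of positions after $t_j$ that hold open points. The open points fill these positions in a uniformly random order $q_1,q_2,\dots$.

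Suppose the block is not skipped. Let $r'$ be the value of $\psi$ on the candidates, computed with independent random bits. Probes and candidates are exchangeable, so $r\ge r'$ with probability at least $1/2$. In that case each of the $K$ pairs of candidates given by (R2) contains a non-pivot. Thus in expectation at least $K/2$ of the $3K$ candidates are covered when their turn comes. So for some index $s$, the candidate $q_s$ is covered by the preceding balls with probability at least $1/6$. By exchangeability, these balls cover any $q_{s'}$ with $s'>6K$ with the same probability. Hence
\[
\E[u_{j+1}\mid\F_j]\le\tfrac56u_j+u_j\,\P(\text{block $j$ is skipped}\mid\F_j).
\]
Given $\F_j$, the number of open points in the block is hypergeometric. Its mean is at least $b_ju_j$, and its variance is at most its mean. If $b_ju_j\ge12K$, Chebyshev's inequality bounds the probability of skipping by $4/(b_ju_j)$. Otherwise $u_j<12K/b_j$. In both cases the last term is at most $12K/b_j\le12\beta^{-j}$.

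Since $u_{j+1}\le u_j$, it follows that $\E u_{j+1}^2\le\E[u_ju_{j+1}]\le\frac56\E u_j^2+12\beta^{-j}\E u_j$. The numbers $a_j=\beta^j\|u_j\|_2$ therefore satisfy $a_0=1$ and $a_{j+1}^2\le0.92a_j^2+14a_j$. By induction $a_j\le175$.
\end{proof}

Finally, we bound the cost of not knowing the reference labels. Consider a trial of length $m$. Let $V'$ be $V$ without the voters, so $|V'|\ge2m$. For a pivot $p$ of the trial, consider the function $q\mapsto y_q\tilde y_p\one[q\text{ is in the cell of }p]$. Denote its averages over $V$, over the voters and over $V'$ by $g$, $\hat g$ and $g'$. Labeling the ball $-\tilde y_p$ instead of $\tilde y_p$ adds $g'$ to the error rate on $V'$. Define
\[
R_p=\bigl(g'-2\theta_p\one[p\in Z]\bigr)_+\cdot\one[\text{the vote gives the label }{-\tilde y_p}].
\]

\begin{lem}\label{lem:vote}
We have
\[
\E[R_p\mid\F]\lesssim\min\left\{\sqrt{\frac{e_p}m}+\frac1m,\ \ \frac{e_p+1/m}{m\theta_p}\right\}.
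\]
\end{lem}
\begin{proof}
Condition on $\F$, and write $e=e_p$, $\theta=\theta_p$ and $\Delta=g-\hat g$. Then $g'=g+\alpha\Delta$, where $\alpha=m/|V'|\le1/2$.

Suppose $R_p>0$. If $p\notin Z$, then $\hat g<-\theta$ and $g'>0$. If $p\in Z$, then $\hat g\le\theta$ and $g'>2\theta$. In both cases
\[
(1+\alpha)\Delta=g'-\hat g\ge\tfrac12\max\{\theta,g'\}.
\]
So $\Delta>0$, which gives $g\le g'$, and $\Delta\ge\frac13\max\{\theta,g'\}$. Put $s=\frac13\max\{\theta,g\}$ and $\Delta^*=\Delta\one[\Delta\ge s]$. We have shown that $R_p\le3\Delta^*$ always.

The second moment of our function under $\mu$ is the measure of the cell, namely $2e+g$. For $t\ge s$ this is at most $2e+3t$, so \eqref{eq:bern} gives
\[
\P(\Delta^*\ge t)\le\exp\left(-\frac{mt^2}{4e+8t}\right)\le\exp\left(-\frac{mt^2}{8e}\right)+\exp\left(-\frac{mt}{16}\right),
\]
where the first summand is $0$ if $e=0$. This also holds for $0<t<s$, because there the left side equals its value at $s$ and the middle expression is decreasing. Integrating against $2t\,dt$ yields $\E(\Delta^*)^2\le8e/m+512/m^2$. The two bounds now follow from $\E\Delta^*\le\|\Delta^*\|_2$ and $\Delta^*\le3(\Delta^*)^2/\theta$.
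\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trial}]
For (a), condition on the drawn indices, the random bits, the builders and the voters. Then $h$ is fixed and the testers are independent draws from $P$. By the Chernoff bound, $\err(h)\le\hat e+\sqrt{2\err(h)\ell/m}$ except with probability $e^{-\ell}$. Solving this quadratic inequality gives $\err(h)\le\sigma$.

For (b), we use only the indices $i\le I:=4\bnu/\eta$. Since $I\le6\sqrt{n/K}$, they all satisfy $m_i\ge K$ when $C_0$ is large. Fix such an $i$, and write $m=m_i$, $J=J(m)$ and $\kappa=n/m$, so that $4\le\kappa\le8i^{4/3}$. As $K/n=\eta^2/\bnu\le4\eta/i$, we have
\begin{equation}\label{eq:scales}
\sqrt{K\bnu/m}\lesssim i^{2/3}\eta,\qquad K/m\lesssim i^{1/3}\eta.
\end{equation}
Define two $\F$-measurable variables that do not depend on $i$:
\[
X=\sum_{j<J_1:\ b_j>b_*}\sqrt{u_j/\bnu},\qquad
Y=\sum_{j\le J_1}\left(\frac{b_j}n\right)^{1/8}\frac{b_ju_j}K.
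\]
Lemma~\ref{lem:cover} and Minkowski's inequality give $\|X\|_4\lesssim\sum_{b_j>b_*}\sqrt{b_*/b_j}\lesssim1$ and $\|Y\|_2\lesssim\sum_{j\le J_1}(b_j/n)^{1/8}\lesssim1$.

\emph{Step 1: the cost of truncating and voting.} Let $H=\frac43u_J+\sum_p\E[R_p\mid\F]$, where the sum is over the pivots of the trial. We show that
\begin{equation}\label{eq:H}
H\lesssim Q_i:=\eta\left(A/\bnu+X^3+Y^2\right)+i\eta\left(1+\sqrt{A/\bnu}\right).
\end{equation}
By \eqref{eq:blocks} and \eqref{eq:scales}, $u_J\lesssim Y\kappa^{1/8}K/m\lesssim Yi^{1/2}\eta\le(Y^2+i)\eta$. For the sum, we divide the blocks into three ranges. Recall that each block has at most $3K$ pivots.
\begin{itemize}
\item If $b_j\le b_*/\kappa^2$, use the second bound of Lemma~\ref{lem:vote}, which is $(e_p+1/m)\sqrt{nb_j}/m$. Up to a constant, these blocks contribute at most
\[
\frac{\sqrt{nb_*}}{\kappa m}\left(A+\frac Km\right)=\frac\eta{\bnu}\left(A+\frac Km\right)\lesssim\eta A/\bnu+i\eta.
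\]
\item There are $O(\log\kappa)$ blocks with $b_*/\kappa^2<b_j\le b_*$. By the first bound of Lemma~\ref{lem:vote} and Cauchy--Schwarz, they contribute, up to a constant, at most
\[
\sqrt{\frac{AK\log\kappa}m}+\frac{K\log\kappa}m\lesssim i\eta\left(\sqrt{A/\bnu}+1\right).
\]
\item If $b_j>b_*$, use the first bound again. The numbers $e_p$ of block $j$ sum to at most $\frac43u_j$, and $b_j\le m$. So the block contributes $O(\sqrt{Ku_j/m}+K/\sqrt{mb_j})$. Up to a constant, the total is at most
\[
\sqrt{K\bnu/m}\,(X+1)\lesssim i^{2/3}\eta(X+1)\lesssim\eta(X^3+i),
\]
where the last step is Young's inequality.
\end{itemize}
This proves \eqref{eq:H}.

\emph{Step 2: the score.} Let $G\subset V$ consist of the examples that the balls of the trial leave uncovered or misclassify under the reference labels. This set is determined by $\F$. With sums over the pivots of the trial,
\[
\mu(G)+\sum_p2\theta_p\one[p\in Z]\le A+\tfrac43u_J.
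\]
Let $\mu'$ be the uniform measure on $V'$, and let $e'$ be the error rate of the trial's list on $V'$. By the definition of $R_p$,
\[
e'\le\mu'(G)+\sum_p\bigl(2\theta_p\one[p\in Z]+R_p\bigr)\le A+\tfrac43u_J+\sum_pR_p+\bigl(\mu'(G)-\mu(G)\bigr).
\]
Given $\F$, the last term has mean $0$ and variance at most $\mu(G)/m\le(A+H)/m$. Given also the voters, $\hat e$ has mean $e'$ and variance at most $e'/m$. Hence
\[
\E[\hat e\mid\F]\le A+H,\qquad \E[(\hat e-A)_+\mid\F]\le H+2\sqrt{(A+H)/m}.
\]
By Jensen's inequality and $\sqrt{H\ell/m}\le H+\ell/m$, we obtain
\[
\E[(\sigma_i-A)_+\mid\F]\lesssim H+\sqrt{A\ell/m}+\ell/m\lesssim Q_i.
\]
The last step uses \eqref{eq:scales}, \eqref{eq:H} and $\ell\le(3+2\ln i)K$. Markov's inequality now gives an absolute constant $C_1$ such that
\begin{equation}\label{eq:half}
\P\left(\sigma_i\le W+C_1i\eta\bigl(1+\sqrt{A/\bnu}\bigr)\ \Big|\ \F\right)\ge\frac12,
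\qquad W:=A+C_1\eta\left(A/\bnu+X^3+Y^2\right).
\end{equation}

\emph{Step 3: summing over $i$.} The variable $W\ge A$ does not depend on $i$. By Lemma~\ref{lem:pivot} and the moment bounds for $X$ and $Y$, we have $\E W\le\nu+O(\eta)$. Choose an absolute constant $C_2\ge1$ such that
\[
\E W\le\nu+C_2\eta,\qquad C_1(1+2\sqrt{C_2})\le C_2,
\]
and put $T=\nu+3C_2\eta$. On the event $W+C_2i\eta\le T$, which is determined by $\F$, we have $A\le T\le4C_2\bnu$. So \eqref{eq:half} implies
\[
\P(\sigma_i\le T)\ge\tfrac12\P(W+C_2i\eta\le T)\qquad(i\le I).
\]
The number of positive integers $i$ with $W+C_2i\eta\le T$ is at least $(T-W)/(C_2\eta)-1$. Each of them is at most $T/(C_2\eta)\le I$. Therefore
\[
\sum_{i\le I}\P(\sigma_i\le T)\ge\frac12\left(\frac{T-\E W}{C_2\eta}-1\right)\ge\frac12.
\]
Taking $C_0\ge3C_2$ completes the proof.
\end{proof}

\section{Ball-list classifier}\label{sec:impl}

We have not yet used the triangle inequality. We now use it, with the doubling property, to implement trials. All tests of membership in a ball are exact, which is possible because the pivots of a block are well separated.

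\begin{thm}\label{thm:impl}
There is a radius rule with the following properties. After preprocessing $S$ in expected time $2^{O(d)}n\log n$, which in particular fixes a linear order on $S$:
\begin{itemize}
\item[(a)] A trial of length $m$, whose $3m$ examples are also supplied sorted in this order, runs in expected time $2^{O(d)}(m+K\log(2m/K)\log n)$.
\item[(b)] The list of any one trial can be prepared in time $2^{O(d)}n\log n$ so that it is evaluated at each $x\in\X$ in time $2^{O(d)}\log n$.
\end{itemize}
\end{thm}

We rely on two published data structures for a set $U$ of $N$ points. That of Cole and Gottlieb \cite{CG} supports insertions, deletions and $2$-approximate nearest neighbor queries, each in time $2^{O(d)}\log N$. The net-tree of Har-Peled and Mendel \cite[Definition 2.1, Theorem 3.1]{HM} is built in expected time $2^{O(d)}N\log N$. It is a rooted tree with leaf set $U$. Each vertex $v$ has a set of leaves $U_v$, a representative $c_v\in U_v$, and a level $l(v)$. Levels are integers at internal vertices and $-\infty$ at leaves, and they strictly increase toward the root. Every internal vertex shares its representative with a child. Finally, $U_v\subset B(c_v,2.2\cdot11^{l(v)})$, and $U\cap B(c_v,0.3\cdot11^{l(w)-1})\subset U_v$ if $w$ is the parent of $v$.

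It is convenient to contract this to a tree on $U$. The vertices represented by $x$ form a path from the leaf $x$ to a vertex $v_x$. If $v_x$ has parent $w$, set $\pa(x)=c_w$ and give $x$ the \emph{height} $\lambda(x)=2.2\cdot11^{l(w)}$. If $v_x$ is the root, set $\lambda(x)=\infty$. Then
\begin{equation}\label{eq:tree}
\rho(x,\pa(x))\le\lambda(x)\le\tfrac12\lambda(\pa(x)),\qquad
\rho(x,x')\ge\tfrac1{100}\min\{\lambda(x),\lambda(x')\}\quad(x\ne x').
\end{equation}
For the last inequality, note that the paths of $x$ and $x'$ are disjoint, so $x'\notin U_{v_x}$ or $x\notin U_{v_{x'}}$.

For $r>0$, the \emph{$r$-leader} of $x$ is its first ancestor, possibly $x$ itself, of height greater than $r$. Points with the same $r$-leader form an \emph{$r$-group}. By \eqref{eq:tree}, each point is within $2r$ of its leader, and the leaders are $r/100$-separated. Examples at a common location are represented by one point of the tree; they can be identified by nearest neighbor queries.

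\begin{lem}\label{lem:range}
In expected time $2^{O(d)}N\log N$, a set $U$ of $N\ge2$ examples can be linearly ordered and preprocessed for the following query. Given $p\in U$ and $r\ge0$, return in time $2^{O(d)}\log N$ a family of $2^{O(d)}$ disjoint intervals of the order, whose union contains $U\cap B(p,r)$ and lies in $B(p,9r)$.
\end{lem}
\begin{proof}
List the contracted tree in preorder, visiting children by increasing height and keeping coincident examples together. For $r=0$, return the examples located at $p$. For $r>0$, an $r$-group consists of its leader and the subtrees of the leader's children of height at most $r$. It is therefore an interval, and binary search among the children finds its end. With pointers to the $2^s$-th ancestors, the $r$-leader $a$ of $p$ is found in time $O(\log N)$. We return the groups of all $r$-leaders within $5r$ of $a$. The two inclusions follow from the triangle inequality.

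To find these leaders, we use friend lists as in \cite{HM}. Call $x,x'$ \emph{friends} if $\rho(x,x')\le5\min\{\lambda(x),\lambda(x')\}$, and call this minimum the \emph{key} of the pair. Each point stores its friends sorted by key. By \eqref{eq:tree}, every other $r$-leader within $5r$ of $a$ is a friend of $a$ with key in $(r,500r]$. Friends with such keys are $r$-leaders within $2500r$ of $a$. So there are $2^{O(d)}$ of them, and binary search locates them.

It remains to compute the friends. Insert the points into the structure of \cite{CG} by nonincreasing height. Before inserting $x$, repeatedly query $x$ and delete the answer, as long as it is within $10\lambda(x)$. Then restore the deleted points. This finds every earlier point within $5\lambda(x)$. The earlier points are $\lambda(x)/100$-separated, so it takes $2^{O(d)}$ operations.
\end{proof}

\begin{lem}\label{lem:radius}
There is a radius rule that runs in expected time $2^{O(d)}K\log(2K)$.
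\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:range} to the $3K$ given examples alone. If they have at most $K$ distinct locations, return $0$. Pairing coincident examples then leaves at most $K$ unpaired, so (R2) holds, and (R1) is trivial.

Otherwise, let $s$ be the $(K+1)$-st largest height, and let $r_0=s/100$. The $K+1$ highest points are $r_0$-separated. There are at most $K$ groups at scale $s$, so any $K+1$ examples include two at distance at most $4s$.

Form as many disjoint pairs as possible inside each $r_0/4$-group. These pairs have length at most $r_0$. If there are at least $K$ of them, return $r_0$. If not, consider the unpaired examples. Each such group has at most one, so any ball of radius $36s$ contains $2^{O(d)}$ of them. By Lemma~\ref{lem:range} and binary search in their sorted array, we can list all pairs of them at distance at most $4s$. There are $2^{O(d)}K$ such pairs.

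Scan these pairs by increasing length, accepting a pair when both members are still unpaired, until there are $K$ pairs in total. Before each acceptance at least $K+2$ examples are unpaired. Their closest pair is therefore on the list, and the accepted pair is a closest one. Let $r_1$ be the length of the last accepted pair. Both $r_0$ and $r_1$ satisfy (R1), so $\max\{r_0,r_1\}$ satisfies (R1) and (R2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:impl}]
Use the rule of Lemma~\ref{lem:radius}, and apply Lemma~\ref{lem:range} to $S$. The structure on $S$ affects only the running time of a trial, and not its output.

For (a), at the start of block $j$ keep a sorted array of the trial's uncovered examples in positions after $t_j$, including voters and testers. When a ball $B(p,r)$ is appended, obtain its intervals from Lemma~\ref{lem:range} and locate them in the array by binary search. Scan their entries, and assign to the cell of $p$ each unassigned example within $r$ of $p$. At the end of the block, compact the array.

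The pivots of a block are at mutual distance greater than $r$, and an entry is scanned only by pivots within $9r$ of it. So each entry is scanned $2^{O(d)}$ times per block. The array has expected length at most $4m\,\E u_j\lesssim m\beta^{-j}$, by Lemma~\ref{lem:cover}. Including the radius rule, block $j$ therefore takes expected time $2^{O(d)}(b_j+m\beta^{-j}+K\log n)$. Sum over $j<J$ using \eqref{eq:blocks}. The cells of all voters and testers are then known, so voting and testing take time $O(m)$.

For (b), write $r_p$ for the radius of a pivot $p$. For each pivot $q$, store the pivots $p$ with $\rho(p,q)\le3r_p$. There are $2^{O(d)}$ of these in each block, and hence $2^{O(d)}\log n$ in all. They are found by the scan above, run with radius $3r_p$ on the sorted array of all pivots. This takes time $2^{O(d)}(KJ\log n+KJ^2)$, and $KJ^2\lesssim m$ by \eqref{eq:blocks}. Also insert the pivots into the structure of \cite{CG}.

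Given $x\in\X$, find a $2$-approximate nearest pivot $q$. If $x\in B(p,r_p)$, then $\rho(x,q)\le2r_p$, and so $\rho(p,q)\le3r_p$. Thus every ball containing $x$ is stored at $q$, and one pass over the stored pivots finds the first such ball.
\end{proof}

\section{Structural Risk Minimization}\label{sec:srm}

We can now compete with every margin. The algorithm searches over the packing number, so it needs no discretization of $\gamma$.

\begin{thm}\label{thm:main}
There are an absolute constant $C$ and a randomized algorithm with the following properties. Let $\X$ be a metric space of doubling dimension $d$, and let $0<\delta\le1/2$. Given $\delta$ and a sample $S$ of $n\ge2$ examples, the algorithm returns a function $h:\X\to\{-1,1\}$ and a number $\sigma^*$ such that:
\begin{itemize}
\item[(a)] For every $S$, training takes expected time $2^{O(d)}n\log n\log(1/\delta)$, and each value $h(x)$ is then computed in time $2^{O(d)}\log n$.
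\item[(b)] For every distribution $P$, with probability at least $1-\delta$ over the sample and the training,
\[
\err(h)\le\sigma^*\le\inf_{\gamma>0}\left[\frac{k(\gamma)}n+C\,\frac{\sqrt{k(\gamma)D(\gamma)}+D(\gamma)}n\right],
\qquad D(\gamma)=M(\gamma)+\ln\frac1\delta.
\]
\end{itemize}
\end{thm}

\paragraph*{Algorithm description}
Let $\Lambda=\lceil\ln(2/\delta)\rceil$. For each $i$ with $m_i\ge\Lambda$, draw $2\Lambda$ random sequences of $3m_i$ distinct examples. All these draws are independent given $S$. On each sequence, run a $(K,i)$-trial for every $K\in\{\Lambda,2\Lambda,4\Lambda,\dots\}$ with $K\le m_i$. Add to the resulting classifiers a constant one with score $1$. Return a classifier $h$ of least score, together with its score $\sigma^*$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each sequence is sorted once. The sum of $K\log(2m/K)$ over a geometric sequence of values $K\le m$ is $O(m)$. So by Theorem~\ref{thm:impl}(a), all trials on one sequence take expected time $2^{O(d)}m_i\log n$. Since $\sum_im_i\lesssim n$, the total is $2^{O(d)}\Lambda n\log n$. Applying Theorem~\ref{thm:impl}(b) to the selected list proves (a).

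By Theorem~\ref{thm:trial}(a), the probability that some classifier has error above its score is at most
\[
2\Lambda\sum_{K\ge\Lambda}\sum_{i\ge1}\frac{e^{-3K}}{i^2}\le4\Lambda e^{-3\Lambda}\le e^{-\Lambda}\le\delta/2.
\]

It remains to bound $\sigma^*$. Take $C=2C_0$ and condition on $S$. The pair $(k(\gamma),M(\gamma))$ takes finitely many values, so we may fix a $\gamma$ that attains the infimum. Let $K$ be the least member of $\{\Lambda,2\Lambda,4\Lambda,\dots\}$ that is at least $M(\gamma)$. Then $K\le\max\{\Lambda,2M(\gamma)\}\le2D(\gamma)$.

If $K>n/C_0$, the claimed bound exceeds $1\ge\sigma^*$. Otherwise Theorem~\ref{thm:trial}(b) applies. The trials with this value of $K$ are independent given $S$, and their probabilities of scoring at most $\nu+C_0\eta$ sum to at least $\Lambda$. So $\sigma^*\le\nu+C_0\eta$, except with probability $e^{-\Lambda}\le\delta/2$. Finally,
\[
\eta=\frac{\sqrt{(k(\gamma)+K)K}}n\le2\,\frac{\sqrt{k(\gamma)D(\gamma)}+D(\gamma)}n.\qedhere
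\]
\end{proof}

To compare with minimax bounds, we pass to population quantities. Let $\nu_P(\gamma)$ be the infimum of $P\{(x,y):yf(x)<1\}$ over all $f$ with Lipschitz constant at most $2/\gamma$. Let $M_\X(\gamma)$ be the $\gamma$-packing number of $\X$, and put $D_\X(\gamma)=M_\X(\gamma)+\ln(1/\delta)$.

\begin{cor}\label{cor:pop}
There is an absolute constant $C'$ such that, with probability at least $1-2\delta$,
\[
\err(h)\le\inf_{\gamma:\ M_\X(\gamma)<\infty}\left[\nu_P(\gamma)+C'\left(\sqrt{\frac{\nu_P(\gamma)D_\X(\gamma)}n}+\frac{D_\X(\gamma)}n\right)\right].
\]
\end{cor}
\begin{proof}
Fix $\gamma$, and choose $f$ attaining $\nu_P(\gamma)$ to within $1/n$. The examples with $yf(x)<1$ form a $\gamma$-cover, and their number is binomial. By Bernstein's inequality, with probability at least $1-\delta$,
\[
k(\gamma)\le n\nu_P(\gamma)+O\Bigl(\sqrt{n\nu_P(\gamma)D_\X(\gamma)}+D_\X(\gamma)\Bigr).
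\]
Theorem~\ref{thm:main} then gives the bound for this $\gamma$ with some absolute constant $C''$. That bound is not random, so we may choose $\gamma$ in advance to minimize it to within $1/n$. Take $C'=C''+1$.
\end{proof}

\subsection{Comparison with previous generalization bounds}

Corollary~\ref{cor:pop} is optimal up to the constant $C'$, in each space and at each margin with $3\le M_\X(\gamma)<\infty$. Indeed, every labeling of a $\gamma$-separated set extends to a $2/\gamma$-Lipschitz function. For distributions on such a set, $\nu_P(\gamma)$ is therefore the Bayes risk. The classical lower bounds for a shattered set \cite[Chapter 14]{DGL} then show that an excess error of order $\sqrt{\nu_PD_\X/n}+D_\X/n$ cannot be avoided in the worst case, for $n\ge D_\X$, $\nu_P\le1/4$ and small $\delta$.

Classifiers with margin $\gamma$ form a partial concept class of VC dimension $M_\X(\gamma)$; see \cite{ALMW}. Zou's learner \cite{Zou} thus has excess error $O(\sqrt{D_\X(\gamma)/n})$ at a margin fixed in advance. Our bound improves on this by a factor $\sqrt{\nu_P(\gamma)}$, down to the floor $D_\X(\gamma)/n$. It also adapts to $\gamma$ and is attained in near-linear time. The same dependence on the noise was recently obtained for total concept classes by Mathiasen, Qian and Zhivotovskiy \cite{MQZ}, using one-inclusion graphs.

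\subsection{Comparison with previous nearest-neighbor bounds}

For $\gamma\le\diam(\X)$ we have $M(\gamma)\le(4\diam(\X)/\gamma)^d\le8^{-d}D_0$. So, besides removing the factor $2(1+\eps)$ and the logarithms from \eqref{eq:old}, Theorem~\ref{thm:main} reduces the complexity term exponentially in $d$.

The compression bound of Gottlieb, Kontorovich and Nisnevitch \cite{GKN}, in the form given in \cite{KSU}, has the shape of \eqref{eq:new} with $M(\gamma)\log n$ in place of $M(\gamma)$. They minimize their margin bound in time $O(n^{4.373})$, or to within a factor $2$ in time $O(n^2\log n)$. Their result also holds for semimetrics. So does Theorem~\ref{thm:main}(b), with the closest-pair radius rule and a direct polynomial-time implementation.

Hanneke and Kontorovich \cite{HK} bound the error of the majority rule on the Voronoi cells of a net of fixed scale. Their complexity term is the size of the net, with no logarithm. Cells of diameter less than $\gamma$ ensure at most $k(\gamma)$ training errors, so their theorem gives the bound in \eqref{eq:new} for a fixed $\gamma$, with $M(\gamma/2)$ in place of $M(\gamma)$. The next section shows that this difference matters.

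\section{Examples: spheres and two clusters}\label{sec:ex}

\paragraph*{Halving the scale}
For the Euclidean cube $[0,1]^a$, the ratio $M_\X(\gamma/2)/M_\X(\gamma)$ tends to $2^a$ as $\gamma\to0$. On the unit sphere of $\mathbb R^a$, halving the scale can turn a constant into an exponential. Take $\gamma=3/2$. The inner products within a $\gamma$-separated set of $M$ unit vectors are at most $-1/8$. The squared norm of their sum is then at most $M-M(M-1)/8$, so $M\le9$. Thus the excess error in \eqref{eq:new} at this margin does not depend on $a$. A cap of radius $3/4$ has measure $2^{-\Omega(a)}$, so every $\gamma/2$-net of the sphere has $2^{\Omega(a)}$ points.

\paragraph*{Finding a cover}
Theorem~\ref{thm:main} competes with the best $\gamma$-cover without finding one. Finding even a poor cover at the exact margin takes quadratic time.

\begin{lem}
For even $n\ge8$, there is a family of labeled $n$-point metric spaces with $d=O(1)$, $M(1)=2$ and $k(1)=1$ that has the following property. Any algorithm that, on each member, outputs a $1$-cover of size at most $n/8$ with probability at least $1/2$ must compute $\Omega(n^2)$ distances in the worst case.
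\end{lem}
\begin{proof}
Each class consists of $N=n/2$ points on a line, spaced $1/n$ apart. All distances between the classes equal $1$, except for one uniformly random pair at distance $1-1/n$. This is a metric with the stated parameters.

Suppose the algorithm computes at most $q$ distances. Fix its random bits, and answer $1$ to every query between the classes. It inspects at most $q$ of the $N^2$ pairs, and an output of size at most $n/8$ meets at most $N^2/4$ of them. It can succeed only if the hidden pair is inspected or met in this run. Hence $q/N^2+1/4\ge1/2$.
\end{proof}

\end{document}
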